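# Minimax rates for assisted estimation of gene expression graphical models with discrete regulators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regulator-adjusted gene network is the Gaussian graphical model of gene expressions given their regulators. Often the regulators are measured on $n_2$ subjects, while expressions are available on $N\ge n_2$. Yi et al. (2021) proposed letting the expression-only data assist the estimation of this network, but their error bound for it does not improve with $N$. We determine the possible improvement when the regulators are discrete.

Suppose that the regulators of any gene, or of any two connected genes, have at most $K$ joint states. Take $p$ genes, bounded degree, a bounded number of regulators per gene, between $p/2$ and polynomially many regulators in total, and $N\ge\log p$. For fixed $K\ge2$, the minimax entrywise error of the partial correlations has order
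$$\min\left\{\Big(\frac{\log p}{N}\Big)^{1/(2K)},\ \Big(\frac{\log p}{N^{\alpha}n_2^{1-\alpha}}\Big)^{1/2}\right\},\qquad \alpha=\frac1{2K-1}.$$
The two data sets together can therefore be polynomially more accurate than either alone. The upper bound is attained by an exhaustive-search estimator and needs no condition on eigenvalues, effect sizes, or dependence among regulators. With Gaussian regulators, the paired-sample lower bound persists for every $N$. For bounded, well-conditioned models in which each gene responds linearly to one nondegenerate $k$-level regulator, the rate holds with $K=k$.

**KEYWORDS:** assisted estimation, discrete regulators, graphical models, hierarchy, minimax rate

## 1 | INTRODUCTION

Two genes can be co-expressed because they interact or because their regulators are related. The gene-expression-regulator (GeR) graphical model separates these explanations by conditioning on the regulators. The gene-expression-only (GeO) model does not. Standard GeR estimators use only subjects with both kinds of measurements (Cai et al., 2013; Chen et al., 2016; Yuan & Zhang, 2014), although subjects with expression data alone can be far more numerous.

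Yi et al. (2021) proposed borrowing information between the two models. They postulated a hierarchy, under which every GeR edge is a GeO edge, and enforced it by penalization. Their simulations show a benefit, but their theorem does not. With $n_1$ expression-only subjects, $n_2$ paired subjects, and $q$ regulators, its GeR error bound has order $\{\log(p\vee q)/n_2\}^{1/2}$, whatever $n_1$ is. This leaves open how much assistance is possible. They also left nonnormal regulators to future work, although genotypes, mutation indicators, and copy number calls are discrete.

Several lines of work are close to this question.

- **Unobserved regulators.** Chandrasekaran et al. (2012) recover a conditional graph under low-rank confounding. Belomestny et al. (2019) estimate a sparse Gaussian covariance under unknown nonparametric additive noise, at logarithmic rates.
- **Finite mixtures.** Building on Lindsay (1989), Wu and Yang (2020) showed that the common variance of a univariate $K$-component normal mixture is estimable at the optimal rate $N^{-1/(2K)}$ without labels.
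- **Incomplete records.** Risebrow and Berrett (2026) derive minimax rates for regression with missing blocks of covariates. Their rates are sums of terms, each governed by a count of available records.
- **Semi-supervised classification.** For symmetric two-component normal mixtures, Ţifrea et al. (2023) showed that combining labeled and unlabeled data does not improve on the better of the two separate rates. Azar and Nadler (2024) found computational benefits in a sparse version.

We show that for the GeR network the two samples combine multiplicatively, through a weighted geometric mean of their sizes. To our knowledge, this rate is new even for the variance of a univariate mixture.

Our contributions are as follows. First, we prove upper and lower bounds for all $(n_1,n_2)$ with $N\ge\log p$. They match when the sparsity levels and the number of local regulator states are fixed and $p/2\le q\le p^{O(1)}$ (Theorem 1). Second, we show that the gain disappears for Gaussian regulators. Third, under boundedness conditions, we find the sharper exponent for designs with one regulator per gene (Theorem 2). Last, we prove that the hierarchy, read in terms of conditional independence, holds automatically for discrete or bounded regulatory effects (Proposition 1).

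## 2 | METHODS

### 2.1 | Strategy

Let $Y\in\mathbb R^p$ be the expressions and $X=(X_1,\dots,X_q)$ the regulators, with $p,q\ge2$. Assume
$$Y\mid X\sim N(\Sigma T,\Sigma),\qquad \Sigma=\Omega^{-1},\qquad T=T(X)\in\mathbb R^p. \tag{1}$$
We call $T_i$ the *regulatory input* of gene $i$. In Yi et al. (2021), $\Omega=\Omega_{YY}$ and $T=-\Omega_{YX}X$. The GeR graph joins $i$ and $j$ when $\Omega_{ij}\ne0$. Our targets are the negative partial correlations
$$\rho_{ij}=\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}.$$

The GeO graph joins $i$ and $j$ when $Y_i$ and $Y_j$ are dependent given the other expressions.

**Proposition 1.** *Under (1), let $i\ne j$ and $\Omega_{ij}\ne0$. If $(i,j)$ is not a GeO edge, then the laws of $T_i$ and $T_j$ are both equivalent to Lebesgue measure. In particular, the hierarchy holds whenever every input is discrete or bounded.*

For discrete regulators the hierarchy is thus no additional assumption. We draw assistance from a different feature of the model. Write $Q(u)=u^\top\Omega u$. By the Cauchy–Schwarz inequality, for $u\neq0$,
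$$1/Q(u)=\min\{w^\top\Sigma w:\ u^\top w=1\}, \tag{2}$$
with minimizer $w=\Omega u/Q(u)$. At this minimizer,
$$w^\top Y=u^\top T/Q(u)+N(0,1/Q(u)),$$
where the noise is independent of $X$.

Suppose $u$ is supported on an edge. Then $w$ is sparse, and $w^\top Y$ is a normal mixture with few components, even if $Y$ has exponentially many. The paired subjects supply labels for this mixture, and all subjects supply information on its shape.

#### 2.1.1 | Remarks

When $Y$ is not Gaussian, conditional independence differs from a zero of $\mathrm{Cov}(Y)^{-1}$. Proposition 1 concerns the former.

We use several existing ideas. Minimizing a residual variance over sparse vectors, so as to avoid condition numbers, follows Misra et al. (2020). Fitting mixtures in Kolmogorov distance is classical; see Heinrich and Kahn (2018). Polynomial majorization and Gauss quadrature are used as in Wu and Yang (2020), and single-edge alternatives as in Wang et al. (2010). The main new ingredient is Lemma 1 of the Appendix, which interpolates between labeled and unlabeled information.

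### 2.2 | Assisted estimation

We observe independent data sets $D_1$, with $n_1$ i.i.d. copies of $Y$, and $D_2$, with $n_2$ i.i.d. copies of $(Y,X)$. Let $N=n_1+n_2$. Denote by $\mathbb P_N$ the empirical law of all $N$ expression vectors and by $\mathbb P_{n_2}$ that of $D_2$.

The estimator takes integers $d\ge2$, $s\ge1$, and $K\ge2$, whose meanings are given in Section 2.4. Set
$$L=d\log p+s\log q,\qquad \lambda_1=c_*\sqrt{L/N},\qquad \lambda_2=c_*\sqrt{L/n_2},$$
where $c_*$ is a sufficiently large absolute constant. A *fit for $u$* consists of:

- a vector $w$ with at most $2d$ nonzero entries and $u^\top w=1$;
- a set $A$ of at most $s$ regulators, and at most $K$ distinct values $x_l$ for $X_A$;
- weights $\pi_l\ge0$ summing to one, centers $\mu_l$, and a scale $\sigma>0$.

With $\Phi$ the standard normal distribution function, these must satisfy
$$\sup_t\Big|\mathbb P_N(w^\top Y\le t)-\sum_l\pi_l\Phi\Big(\frac{t-\mu_l}{\sigma}\Big)\Big|\le\lambda_1, \tag{3}$$
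$$\max_l\sup_t\Big|\mathbb P_{n_2}(w^\top Y\le t,\ X_A=x_l)-\pi_l\Phi\Big(\frac{t-\mu_l}{\sigma}\Big)\Big|\le\lambda_2. \tag{4}$$
Constraint (4) is dropped if $n_2=0$. Let $\widehat Q(u)$ be the supremum of $\sigma^{-2}$ over all fits for $u$, or zero if there is none.

Let $e_i$ be the coordinate vectors, and let $[x]$ denote the truncation of $x$ to $[0,1]$. For $i\ne j$, define
$$u^\pm=\frac{e_i}{\widehat Q(e_i)^{1/2}}\pm\frac{e_j}{\widehat Q(e_j)^{1/2}},\qquad
\widehat\rho_{ij}=\big[\tfrac12\widehat Q(u^+)-1\big]-\big[\tfrac12\widehat Q(u^-)-1\big]. \tag{5}$$
If $\widehat Q(e_i)$ or $\widehat Q(e_j)$ is zero or infinite, set $\widehat\rho_{ij}=0$.

### 2.3 | A small example

The following heuristic explains the rate. Take two genes and one regulator that equals $\pm1$ with equal probabilities. With $z=(1,1)^\top/\sqrt2$, let
$$Y\mid X\sim N(\theta Xz,\ I+\delta zz^\top).$$
The edge has strength of order $\delta$. Since $\mathrm{Var}(z^\top Y)=1+\delta+\theta^2$ is estimated with error $N^{-1/2}$, the difficulty lies in estimating $\theta^2$.

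The paired data estimate $\theta^2$ with error about $\theta n_2^{-1/2}+n_2^{-1}$, which is small for a weak regulator. The fourth cumulant of $z^\top Y$ is $-2\theta^4$. Hence the expression data estimate $\theta^2$ with error about $N^{-1/2}\theta^{-2}$, which is small for a strong regulator.

For $n_2\le N\le n_2^2$, the errors cross at $\theta=(n_2/N)^{1/6}$, where both have order $(N^{1/3}n_2^{2/3})^{-1/2}$. For instance, when $N=n_2^{3/2}$ the worst-case errors are as follows.

| Data used | Error |
|---|---|
| Expressions only | $n_2^{-3/8}$ |
| Paired subjects only | $n_2^{-1/2}$ |
| Both | $n_2^{-7/12}$ |

### 2.4 | Statistical properties

**Condition 1.** Each row of $\Omega$ has at most $d$ nonzero entries.

**Condition 2.** Whenever $\Omega_{ij}\ne0$, including $i=j$, there is a set $A$ of at most $s$ regulators such that $(T_i,T_j)$ is a function of $X_A$, and $X_A$ takes at most $K$ values.

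The sets $A$ and the functions are unknown. The regulators may be arbitrarily dependent. Their effects may be nonlinear and of any size, and their states may be arbitrarily rare. Define
$$n_{\mathrm{eff},K}=N^{\frac1{2K-1}}\,n_2^{\frac{2K-2}{2K-1}},\qquad
R_K(\ell)=\min\Big\{(\ell/N)^{1/(2K)},\ (\ell/n_{\mathrm{eff},K})^{1/2}\Big\},$$
where the second term is infinite if $n_2=0$.

**Theorem 1.** *There are constants $C_K,c_K>0$, depending only on $K$, and an absolute constant $c>0$, with the following properties.*

*(I) Under (1) and Conditions 1 and 2, with probability at least $1-2p^{-2}$,*
$$\max_{i\ne j}|\widehat\rho_{ij}-\rho_{ij}|\le C_K\,R_K(d\log p+s\log q).$$

*(II) Let $p\ge32$, $q\ge p/2$, $N\ge\log p$, and $0<\kappa\le c_KR_K(\log p)$. There is a finite family of models satisfying (1) and Conditions 1 and 2, each with a single GeR edge of strength $|\rho_{ij}|=\kappa$, with the following property. Every graph estimator errs with probability at least $1/2$ under some member. Every estimator of $\rho$ has entrywise error at least $\kappa/2$ with probability at least $1/2$ under some member.*

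*(III) Let $p\ge32$, $q\ge p/2$, and $0<\kappa\le c\min\{1,(\log p/n_2)^{1/2}\}$. For every $n_1$, the same two impossibility statements hold for a family of jointly Gaussian models. Each member satisfies Condition 1 and the hierarchy, has at most one regulator per gene, and has a single GeR edge of strength $\kappa$.*

For fixed $d,s,K$ and $p/2\le q\le p^{O(1)}$, parts (I) and (II) show that $R_K(\log p)$ is the minimax rate. It is of smaller order than both separate rates exactly when
$$n_2\ll N\ll n_2^K/(\log p)^{K-1}.$$
Beyond this range, the regulator measurements no longer affect the order of the minimax error. Part (III) shows that for Gaussian regulators, even the hierarchy and unlimited expression data cannot improve on $(\log p/n_2)^{1/2}$.

The theorem also gives the sample sizes for graph recovery. Suppose that every edge has $|\rho_{ij}|\ge\kappa$. Thresholding $|\widehat\rho_{ij}|$ at $\kappa/2$ recovers the graph, with the probability in (I), once
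$$\max\{N\kappa^{2K},\ n_{\mathrm{eff},K}\,\kappa^2\}\ge C_K'(d\log p+s\log q).$$
Under the size assumptions of (II), no method succeeds uniformly when the left side is at most $c_K'\log p$.

A common design gives each gene its own regulator, such as its copy number. If regulators have $k$ levels, an edge can involve $k^2$ states. Under further conditions, the exponent is nevertheless governed by $k$. Let $\|\cdot\|_1$ be the maximum absolute column sum.

**Condition 3.** Each regulator takes exactly $k\ge2$ values. These lie in $[-M,M]$, are at least $1/M$ apart, and each have probability at least $1/M$. The inputs are $T_i=\mu_i+\theta_iX_{a(i)}$, with unknown $a(i)$ and $|\mu_i|,|\theta_i|\le M$. Moreover, $\|\Omega\|_1,\|\Sigma\|_1\le M$.

**Theorem 2.** *Under (1) and Conditions 1 and 3, there is an estimator $\widehat\Omega$ such that, with probability at least $1-1/p$,*
$$\max_{i,j}|\widehat\Omega_{ij}-\Omega_{ij}|\le C_{d,k,M}\,R_k(\log(pq)).$$
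*A bound of the same order holds for $\rho$. If $M$ exceeds a constant depending on $k$, then Theorem 1(II) with $K=k$ holds for a family satisfying Condition 3.*

In this design, the effective sample size is $N^{1/3}n_2^{2/3}$ for binary regulators and $N^{1/5}n_2^{4/5}$ for three-level genotypes. All proofs are in the Appendix.

### 2.5 | Computation

Evaluating $\widehat Q(u)$ requires a search over gene supports, regulator sets, and their states. Each choice leaves a nonconvex problem in at most $2d+2K+1$ real parameters. A pilot estimate removes the search over $w$.

**Proposition 2.** *Assume (1) and Conditions 1 and 2. Let $\widetilde\Omega$ be a possibly data-dependent matrix with at most $d$ nonzero entries per column. Suppose that, for a given $\zeta\le1/4$ and every $u$ with at most two nonzero entries,*
$$u^\top(\widetilde\Omega-\Omega)^\top\mathrm{Cov}(Y)(\widetilde\Omega-\Omega)u\le\zeta^2Q(u). \tag{6}$$
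*Restrict the fits to $w=\widetilde\Omega u/(u^\top\widetilde\Omega u)$, and add $\zeta^2$ to both tolerances. If $\zeta^2\le B\lambda_1$, then outside an event of probability $2p^{-2}$, the bound of Theorem 1(I) holds whenever (6) does, with a constant depending on $K$ and $B$.*

A pilot from $D_2$ with the usual sparse regression accuracy $\zeta^2=O(L/n_2)$ therefore suffices when $N=O(n_2^2/L)$. Establishing (6) for a particular pilot requires that pilot's own conditions.

## 3 | DISCUSSION

The worst-case value of expression-only subjects depends on the type of regulator. With Gaussian regulators, co-regulation can imitate a direct edge exactly. With $K$ states, the imitation can hold through moments of order $2K-1$ and no further. The paired sample controls weak regulators, and the full sample exposes strong ones. Balancing the two gives the geometric mean.

The results have limits. We have not shown that the dependence on $d$ and $s$ is optimal, and we have not tracked the constants in $K$. The gain is small when $K$ is large. It relies on conditional normality and on both data sets coming from one population. The estimators are designed to establish the statistical limit, and no simulation or data analysis is reported. An efficient algorithm for the whole range of sample sizes remains open.

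## APPENDIX

We write $\varphi$ for the standard normal density and $Z,Z'$ for standard normal variables independent of everything else. For a polynomial $S$, $\|S\|$ is the sum of its absolute coefficients. In Sections A.1–A.3, constants $c,C>0$ depend only on $K$, and $\alpha=1/(2K-1)$.

### A.1 | An interpolation inequality

**Lemma 1.** *Let $U$ take the value $\mu_l$ with weight $\pi_l$, for $l=1,\dots,m$, where $m\le K$. Let $V$ be a real random variable and $J$ a random label in $\{0,\dots,m\}$, with any joint law. Put $W=V+\sqrt{1+\delta}\,Z$, where $\delta>0$. Suppose that $0<\varepsilon_1\le\varepsilon_2\le\infty$ and that, for all $t$ and all $l\ge1$,*
$$|P(W\le t)-P(U+Z\le t)|\le\varepsilon_1,\qquad |P(W\le t,J=l)-\pi_l\Phi(t-\mu_l)|\le\varepsilon_2.$$
*Then*
$$\min(\delta,1)\le C\min\{\varepsilon_1^{1/K},\ \varepsilon_1^{\alpha}\varepsilon_2^{1-\alpha}\}.$$

*Proof.* By absorbing part of the noise into $V$, assume $\delta\le1$. The right side is at least $C\min(\varepsilon_1,1)$, so we may assume that $\varepsilon_1$ is small. By translation, assume $P(U=0)\ge1/K$. Let $B_t$ be an independent Brownian motion and $V_t=V+B_t$. We may take $W=V_\delta+Z$.

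*Step 1: Gaussian test functions.* Let $f$ be a translate of $S(v)e^{-v^2/4}$, where $\deg S\le2K$. The functions $S(v)e^{-v^2/4}$ are spanned by the derivatives of $\varphi*\varphi$ of order at most $2K$. Hence $f=g*\varphi$, where $g$ is a translated combination of derivatives of $\varphi$ and $\int|g'|\le C\|S\|$. Since $Ef(V_\delta)=Eg(W)$, integration by parts gives
$$|Ef(V_\delta)-Ef(U)|\le C\|S\|\varepsilon_1. \tag{A1}$$
The same argument on $\{J=l\}$ gives
$$|E\{f(V_\delta)1_{J=l}\}-\pi_lf(\mu_l)|\le C\|S\|\varepsilon_2. \tag{A2}$$
Letting $t\to\infty$ in the hypothesis also gives $|P(J=l)-\pi_l|\le\varepsilon_2$.

*Step 2: smooth test functions.* We claim that every $h\in C^{2K}(\mathbb R)$ supported in $[-1,1]$ satisfies
$$|Eh(V_\delta)-Eh(U)|\le C\|h\|_{C^{2K}}\,\varepsilon_1. \tag{A3}$$
With products over the distinct atoms $\mu$ of $U$, put
$$F(v)=\prod_{|\mu|\le2}(v-\mu),\qquad \chi(v)=e^{-v^2/4}\prod_{|\mu|>2}(1-v/\mu)^2.$$
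On $[-1,1]$, $\chi$ is bounded below and has bounded derivatives. Thus $h=\chi g$, where $g$ is supported in $[-1,1]$ and $\|g\|_{C^{2K}}\le C\|h\|_{C^{2K}}$.

Let $H$ be the Hermite interpolant matching $g$ and $g'$ at the zeros of $F$. Newton's formula gives $\|H\|\le C\|g\|_{C^{2K}}$. The remainder formula gives $|g-H|\le C\|g\|_{C^{2K}}F^2$ on $\mathbb R$. Therefore
$$|h-\chi H|\le C\|h\|_{C^{2K}}\,\chi F^2 .$$
The function $\chi F^2$ vanishes at every atom of $U$. Applying (A1) to $\chi H$ and to $\chi F^2$ proves (A3).

*Step 3: the unlabeled bound.* Fix a smooth $\psi$ with $1_{[-1/2,1/2]}\le\psi\le1_{[-1,1]}$. Let $r_0=C_0\varepsilon_1^{1/(2K)}\le1$, with $C_0$ large. Applying (A3) to $\psi(\cdot/r_0)$ yields
$$P(|V_\delta|\le r_0)\ge1/(2K).$$
The density of $V_\delta$ is at most $(2\pi\delta)^{-1/2}$. Hence
$$\delta\le Cr_0^2\le C'\varepsilon_1^{1/K}. \tag{A4}$$
Chebyshev's inequality for $B_\delta-B_t$ now gives a constant $C_1$ such that
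$$P(|V_t|\le C_1r_0)\ge1/(4K),\qquad 0\le t\le\delta. \tag{A5}$$

*Step 4: using the labels.* Suppose $\varepsilon_2<\infty$. Let $r_0\le r\le c_0$, where $c_0$ is a small constant, and take
$$h(v)=r\sqrt{r^2+v^2}\;\psi(v).$$
Then $0\le h\le Cr$, $|h'|\le Cr$, and $\|h\|_{C^{2K}}\le Cr^{2-2K}$. On $[-1/2,1/2]$ we have $h''=r^3(r^2+v^2)^{-3/2}$, and elsewhere $|h''|\le Cr$. In particular, $h''\ge c$ on $[-C_1r,C_1r]$ and $h''\ge-Cr$ everywhere. By (A5),
$$Eh(V_\delta)-Eh(V)=\frac12\int_0^\delta Eh''(V_t)\,dt\ge(c-Cr)\delta. \tag{A6}$$

Next we bound $Eh(V)$ from below. With $x=v-\mu_l$, define
$$h_l(v)=h(\mu_l)+h'(\mu_l)\,xe^{-x^2/4}-C_2r(1-e^{-x^2/4}).$$
For large $C_2$, we have $h\ge h_l$ everywhere. For $|x|\le1$, this follows from $h''\ge-Cr$, $|h'|\le Cr$, and $1-e^{-x^2/4}\ge x^2/5$. For $|x|>1$, it follows from $h_l\le0$.

Since $|h_l''|\le Cr$ and $B$ is independent of $(V,J)$,
$$E\{h_l(V)1_{J=l}\}\ge E\{h_l(V_\delta)1_{J=l}\}-Cr\delta\ge\pi_lh(\mu_l)-Cr(\varepsilon_2+\delta).$$
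The last step uses (A2) and the bound on $P(J=l)$. Summing over $l$, and using $h\ge0$ on $\{J=0\}$, gives
$$Eh(V)\ge Eh(U)-Cr(\varepsilon_2+\delta).$$
Combining this with (A3) and (A6), and taking $c_0$ small, we obtain
$$\delta\le C\,(r\varepsilon_2+\varepsilon_1r^{2-2K}),\qquad r_0\le r\le c_0. \tag{A7}$$

Finally, take $r=c_0(\varepsilon_1/\varepsilon_2)^\alpha$. Both terms in (A7) then have order $\varepsilon_1^\alpha\varepsilon_2^{1-\alpha}$, so we are done if $r\ge r_0$. If $r<r_0$, then (A4) gives $\delta\le C\varepsilon_1r_0^{2-2K}\le C\varepsilon_1r^{2-2K}$, which is the same bound. ∎

### A.2 | Proof of Theorem 1(I)

*Concentration.* Fix a set of at most $2d$ genes and a set $A$. Consider the events $\{w^\top Y\le t,\ X_A=x\}$, with $w$ supported on those genes. Their VC dimension is at most $2d+1$, because all points of a shattered set share the value of $X_A$.

For a class of VC dimension $v$, the expected uniform deviation of an empirical measure on $n$ points is at most an absolute constant times $\sqrt{v/n}$ (Vershynin, 2018, Theorem 8.3.23). By the bounded differences inequality, the deviation exceeds its mean by $\sqrt{2L/n}$ with probability at most $e^{-4L}$. At most $e^{2L}$ choices of the two sets need to be considered.

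Hence, with probability at least $1-2p^{-2}$, all empirical probabilities in (3) and (4) are within $\lambda_1$ and $\lambda_2$, respectively, of their expectations. We work on this event.

*Upper bound on $\widehat Q$.* Consider any fit for any $u$. Under (1),
$$w^\top Y/\sigma=w^\top\Sigma T/\sigma+(w^\top\Sigma w/\sigma^2)^{1/2}Z,$$
with $Z$ independent of $X$. Put $J=l$ if $X_A=x_l$, and $J=0$ otherwise. If $w^\top\Sigma w>\sigma^2$, Lemma 1 applies with $\varepsilon_1=2\lambda_1$ and $\varepsilon_2=2\lambda_2$.

Let $\gamma\le CR_K(L)$ be the resulting bound. If $\gamma>1/2$, the theorem is trivial. Otherwise every fit has $w^\top\Sigma w\le(1+\gamma)\sigma^2$, and (2) gives
$$\widehat Q(u)\le(1+\gamma)Q(u)\quad\text{for all }u\ne0. \tag{A8}$$

*Lower bound on $\widehat Q$.* Let $u\ne0$ be supported on $\{i,j\}$, where $\Omega_{ij}\ne0$ and possibly $i=j$. Take $w=\Omega u/Q(u)$ and the set $A$ from Condition 2. Given $X_A$, the variable $w^\top Y$ is normal with variance $1/Q(u)$. Its true parameters therefore form a fit, so
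$$\widehat Q(u)\ge Q(u). \tag{A9}$$

*Conclusion.* Applying (A8) and (A9) to $e_i$ and $e_j$ gives
$$\tfrac12Q(u^\pm)-1=\pm\rho_{ij}+O(\gamma).$$
If $(i,j)$ is an edge, (A8) and (A9) give the same expansion for $\widehat Q(u^\pm)$. Since $\rho_{ij}=[\rho_{ij}]-[-\rho_{ij}]$, the error in (5) is $O(\gamma)$. If $(i,j)$ is not an edge, then $\rho_{ij}=0$, and (A8) alone shows that both brackets in (5) are $O(\gamma)$. ∎

### A.3 | Proof of Theorem 1(II) and (III)

*The family.* Let $G$ follow the $K$-point Gauss–Hermite law. It is symmetric and has the same first $2K-1$ moments as $N(0,1)$. Let the regulators be independent copies of $G$.

Form $m=\lfloor p/2\rfloor$ independent pairs of genes, with pair $l$ regulated by $X_l$. A leftover gene is independent $N(0,1)$. Let $z=(1,1)^\top/\sqrt2$ and $0<\delta\le\theta^2\le1$. Under $P_0$, pair $l$ has conditional law $N(\theta X_lz,I)$ for every $l$. Under $P_l$, pair $l$ alone is changed to
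$$N\big(\sqrt{\theta^2-\delta}\,X_lz,\ I+\delta zz^\top\big).$$
Each $P_l$ satisfies Conditions 1 and 2 with $d=2$ and $s=1$. It has a single edge, of strength $\delta/(2+\delta)$.

*A paired observation.* The Kullback–Leibler divergence of $P_l$ from $P_0$ is
$$\tfrac12\big\{\delta-\log(1+\delta)+(\theta-\sqrt{\theta^2-\delta})^2\big\}\le\delta^2/\theta^2. \tag{A10}$$

*An expression-only observation.* Only the projection of pair $l$ on $z$ changes. Let $\xi_t=\sqrt{\theta^2-t}\,G+\sqrt t\,Z'$, and let $f_t$ be the density of $\xi_t+Z$. We must compare $f_\delta$ with $f_0$.

The differences $\Delta_j=E\xi_\delta^j-E\xi_0^j$ vanish for $j<2K$ and for odd $j$. For even $j$, put $\tau=\delta/\theta^2$ and expand $E\xi_\delta^j/\theta^j$ binomially. The terms involving $Z'$ are nonnegative and total at most $\tau E(G+Z')^j$. The remaining term differs from $EG^j$ by at most $(j/2)\tau EG^j$. Thus
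$$|\Delta_j|\le j\tau\theta^jE(G+Z')^j.$$

Since $G$ is bounded, $\{E(G+Z')^j\}^2\le C^jj!$. Jensen's inequality gives $f_0\ge e^{-\theta^2/2}\varphi$. Expanding $f_t/\varphi$ in Hermite polynomials, we find that for $\theta$ at most a small constant $\theta_0$,
$$\mathrm{KL}(f_\delta\|f_0)\le\int\frac{(f_\delta-f_0)^2}{f_0}\le e^{\theta^2/2}\sum_{j\ge2K}\frac{\Delta_j^2}{j!}\le C\delta^2\theta^{4K-4}. \tag{A11}$$

*Choice of parameters.* Put $\varepsilon_1=(\log p/N)^{1/2}$, $\varepsilon_2=(\log p/n_2)^{1/2}$, and
$$r=\max\{\varepsilon_1^{1/(2K)},(\varepsilon_1/\varepsilon_2)^\alpha\}\le1.$$
Then
$$R_K(\log p)=\varepsilon_1r^{2-2K}\le\min(r^2,r\varepsilon_2).$$
Take $\theta=\theta_0r$ and $\delta=2\kappa/(1-\kappa)$. The edge has strength $\kappa$, and $\delta\le\theta^2$ for small $c_K$. By (A10) and (A11), the divergence for the full data is at most
$$n_2\delta^2/\theta^2+Cn_1\delta^2\theta^{4K-4}\le Cc_K^2\log p\le\tfrac14\log m.$$
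Since $m\ge16$, Fano's inequality shows that every estimator of $l$ has average error probability at least $1/2$. The graph determines $l$, and so does any estimate of $\rho$ with entrywise error below $\kappa/2$. This proves (II).

For (III), take $G\sim N(0,1)$ and $\theta=1$. Under every $P_l$, every pair has marginal law $N(0,I+zz^\top)$. The hierarchy therefore holds, and $D_1$ contributes no divergence. The total is at most $n_2\delta^2$, and Fano's inequality applies as before. ∎

### A.4 | Proof of Theorem 2

For large $M$, the family in Section A.3 with $K=k$ satisfies Condition 3. This gives the lower bound. For the upper bound, implied constants depend only on $d,k,M$. Put
$$\varepsilon_1=\{\log(pq)/N\}^{1/2},\qquad\varepsilon_2=\{\log(pq)/n_2\}^{1/2},\qquad\alpha=1/(2k-1).$$

*The estimator.* For a variable with bounded variance and $n\ge C\log(1/\beta)$ observations, the median of means has error $O(\{\log(1/\beta)/n\}^{1/2})$ with probability at least $1-\beta$ (Lugosi & Mendelson, 2019). For smaller $n$ and a bounded mean, the estimate zero has this accuracy.

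Apply this to all monomials in $Y$ of degree at most $4k$, using all subjects. Apply it also to all monomials in $(Y,X)$ of degree at most two, using $D_2$. With probability at least $1-1/p$, all errors are at most $C\varepsilon_1$ and $C\varepsilon_2$, respectively. Let $\widehat\Omega$ be the precision matrix of any model satisfying Conditions 1 and 3 whose moments match the estimates to these tolerances.

It suffices to consider two such models $P,P'$ whose moments differ by $O(\varepsilon_1)$ and $O(\varepsilon_2)$. Primes on model quantities refer to $P'$. Put $\Delta=\Omega-\Omega'$, and let $\delta=|\Delta_{ij}|$ be its largest absolute entry. We must show that
$$\delta\lesssim\min\{\varepsilon_1^{1/k},\varepsilon_1^\alpha\varepsilon_2^{1-\alpha}\}. \tag{A12}$$

*Step 1: a moment identity.* Let $W=\Omega Y$. Under $P$, we have $W=T+N(0,\Omega)$. Under $P'$, we have $W=V+N(0,\Omega+\Gamma)$, where
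$$V=T'+\Delta\Sigma'T',\qquad\Gamma=\Delta+\Delta\Sigma'\Delta.$$
By sparsity, the entries of $V-T'$ are $O(\delta)$ and those of $\Gamma-\Delta$ are $O(\delta^2)$.

Write $\mathcal D_\Gamma=\frac12\sum_{a,b}\Gamma_{ab}\partial_a\partial_b$. For a polynomial $f$ of degree at most $4k$, compare the two expectations of $(e^{-\mathcal D_\Omega}f)(W)$. This gives
$$Ef(T)=E'(e^{\mathcal D_\Gamma}f)(V)+O(\varepsilon_1\|f\|). \tag{A13}$$

Fix a gene $l$, and let $F$ be monic of degree $k$ with the $k$ values of $T_l$, repeated if necessary, as zeros. If $\Gamma_{ll}>0$, then (A13) with $f=F^2$ gives
$$k!\,\Gamma_{ll}^k\le E'F(V_l+\Gamma_{ll}^{1/2}Z)^2\lesssim\varepsilon_1.$$
The first inequality retains only the top Hermite coefficient. So $\Gamma_{ll}\le C\varepsilon_1^{1/k}$ in all cases. Exchanging the models and adding gives $\{\Delta(\Sigma+\Sigma')\Delta\}_{ll}\lesssim\varepsilon_1^{1/k}$. Since $\Sigma\succeq I/M$,
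$$\delta^2\lesssim\varepsilon_1^{1/k}. \tag{A14}$$
We may thus assume that $\varepsilon_1\le\delta$ and that $\delta$ is small, since otherwise (A12) holds. Then $|\Gamma_{ij}|\ge\delta/2$.

Put $b_l=\max(|\theta_l|,|\theta_l'|)$ and $b=\max(b_i,b_j)$. Exchanging the indices or the models if necessary, assume $b=|\theta_i|$. Subtract $ET$ from each of $T,T',V$. By (A13) for linear $f$, their $l$th coordinates are then $O(b_l+\delta)$.

*Step 2: weak regulators.* We claim that
$$\delta\lesssim\varepsilon_1+b(\varepsilon_2+\delta). \tag{A15}$$
By (A13) in degree two,
$$\Gamma_{ij}=\mathrm{Cov}(T_i,T_j)-\mathrm{Cov}'(T_i',T_j')+O(\varepsilon_1+b\delta+\delta^2).$$
Comparing the covariances of $W_l$ and $X_a$ under the two models gives
$$\mathrm{Cov}(T_l,X_a)=\mathrm{Cov}'(T_l',X_a)+O(\varepsilon_2+\delta).$$
Covariances between regulators agree to $O(\varepsilon_2)$. Each of the four inputs is an affine function of one regulator, with slope at most $b$ in absolute value. So consecutive terms in the list
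$$\mathrm{Cov}(T_i,T_j),\quad\mathrm{Cov}'(T_i',T_j),\quad\mathrm{Cov}(T_i',T_j),\quad\mathrm{Cov}'(T_i',T_j')$$
differ by $O\{b(\varepsilon_2+\delta)\}$. This proves (A15).

*Step 3: a bound without labels.* We claim that
$$\delta\max(b^2,\delta)^{k-1}\lesssim\varepsilon_1. \tag{A16}$$
If not, there is a sequence of instances along which $\varepsilon_1$ divided by the left side tends to zero. Then $\varepsilon_1\to0$, and $\delta\to0$ by (A14). Passing to a subsequence, either $b^2=O(\delta)$ or $\delta/b^2\to0$. Below we use only coordinates $(i,j)$, repeating the coordinate if $i=j$. A dot denotes the derivative of a polynomial.

*Case (a): $b^2=O(\delta)$.* Divide $T$ and $V$ by $\sqrt\delta$, and $\Gamma$ by $\delta$. Along a subsequence, the laws converge to those of bounded vectors $U,U'$ whose coordinates take at most $k$ values. The matrices converge to $\bar\Gamma$, with $|\bar\Gamma_{12}|=1$. Since $\varepsilon_1\delta^{-k}\to0$,
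$$Ef(U)=E(e^{\mathcal D_{\bar\Gamma}}f)(U'),\qquad\deg f\le2k.$$
The argument of Step 1 excludes $\bar\Gamma_{11}>0$. Applied to the inverse identity, it excludes $\bar\Gamma_{11}<0$.

Let $F$ be monic with simple zeros exactly at the atoms of $U_1$. Taking $f=F(u)^2$ gives $F(U_1')=0$ almost surely. Taking $f=F(u)\dot F(u)v$ then gives $0=\bar\Gamma_{12}E\dot F(U_1')^2$, a contradiction.

*Case (b): $\tau=\delta/b^2\to0$.* Let $U,U',\bar V$ be $T,T',V$ divided by $b$, and let $\bar\Gamma=\Gamma/b^2$. These vectors are bounded, and
$$\bar V-U'=O(b\tau),\qquad\bar\Gamma=O(\tau),\qquad|\bar\Gamma_{12}|\ge\tau/2.$$
Since $\varepsilon_1b^{-2k}=o(\tau)$, every $f$ with bounded coefficients and degree at most $2k$ satisfies
$$Ef(U)=E'(f+\mathcal D_{\bar\Gamma}f)(\bar V)+o(\tau). \tag{A17}$$
So the first $2k$ moments of $U_1$ and $U_1'$ differ by $O(\beta)$, where
$$\beta=|\bar\Gamma_{11}|+b\tau+o(\tau)=O(\tau).$$

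Let $F$ and $\widetilde F$ be the monic polynomials whose zeros are the $k$ values of $U_1$ and $U_1'$, respectively. The zeros $x$ of $F$ are at least $1/M$ apart and carry probability at least $1/M$. Comparing the expectations of $\widetilde F(u)F(u)/(u-x)$ gives $\widetilde F(x)=O(\beta)$. Lagrange interpolation then gives $\|F-\widetilde F\|=O(\beta)$. Consequently, almost surely and uniformly,
$$F(\bar V_1)=O(\beta),\qquad\dot F(\bar V_1)^2\ge c. \tag{A18}$$

Taking $f=F(u)^2$ in (A17) yields $\bar\Gamma_{11}=o(\tau)$. Hence $\beta=b\tau+o(\tau)$. Now take $f=F(u)\dot F(u)v$. Since $|\bar V_2|\lesssim(b_j+\delta)/b\lesssim1$, we obtain
$$\tau\lesssim\beta(b_j+\delta)/b+o(\tau)=\tau b_j+o(\tau).$$
Thus $b_j$, and with it $b$, stays bounded away from zero. It follows that (A17) holds up to degree $4k$.

The variances of $T_j$ and $T_j'$ differ by $o(1)$, so $|\theta_j|$ also stays bounded away from zero. The argument for (A18) therefore applies to the second coordinate. It gives a monic $H$ of degree $k$ with
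$$H(U_2)=0,\qquad H(\bar V_2)=O(\tau),\qquad\dot H(\bar V_2)^2\ge c.$$
Taking $f=F(u)\dot F(u)H(v)\dot H(v)$ in (A17) gives
$$0=\bar\Gamma_{12}\,E'\{\dot F(\bar V_1)^2\dot H(\bar V_2)^2\}+o(\tau).$$
This contradiction proves (A16).

*Step 4: conclusion.* By (A16), $\delta\lesssim\varepsilon_1^{1/k}$. If $n_2>0$, let $r=c(\varepsilon_1/\varepsilon_2)^\alpha$ with $c$ small. When $b\le r$, (A15) gives $\delta\lesssim\varepsilon_1+r\varepsilon_2$. When $b>r$, (A16) gives $\delta\lesssim\varepsilon_1r^{2-2k}$. Both bounds are $O(\varepsilon_1^\alpha\varepsilon_2^{1-\alpha})$, which proves (A12). The bound for $\rho$ follows because all diagonal entries lie in $[1/M,M]$. ∎

### A.5 | Proofs of the propositions

*Proof of Proposition 1.* Let $\nu$ be the law of $T$, reweighted by $e^{-T^\top\Sigma T/2}$ and normalized. It is equivalent to the law of $T$. The function $\Lambda(y)=E_\nu e^{y^\top T}$ is entire, and the density of $Y$ is proportional to $e^{-y^\top\Omega y/2}\Lambda(y)$.

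This density is smooth and positive, so conditional independence implies $\partial_i\partial_j\log\Lambda=\Omega_{ij}$. Setting the other coordinates to zero gives
$$\Lambda(y_i,y_j)=\Lambda(y_i,0)\,\Lambda(0,y_j)\,e^{\Omega_{ij}y_iy_j}.$$
This is the relation that Kagan and Székely (2016) call Q-independence. By analytic continuation, the characteristic functions $\phi_i,\phi_j$ of $T_i,T_j$ under $\nu$ satisfy
$$|\phi_i(t)\phi_j(t')|\le e^{\Omega_{ij}tt'}.$$
Choose $t'\ne0$ with $\phi_j(t')\ne0$. Using both $t'$ and $-t'$ shows that $\phi_i$ decays exponentially. Hence $T_i$ has a real-analytic density under $\nu$. Its zeros are isolated, so the law of $T_i$ is equivalent to Lebesgue measure. The same holds for $T_j$. ∎

*Proof of Proposition 2.* We work on the event of Section A.2. The proof of (A8) is unchanged, apart from the larger tolerances. Enlarge $\gamma$ by a constant factor if necessary, so that $\gamma\ge2\zeta^2$.

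Let $u$ be as in (A9), and put $Q=Q(u)$ and $h=(\widetilde\Omega-\Omega)u$. By (6),
$$h^\top\Sigma h+\mathrm{Var}(h^\top\Sigma T)\le\zeta^2Q,$$
and hence $|u^\top h|\le\zeta Q$. Now
$$(\widetilde\Omega u)^\top Y=u^\top T+h^\top\Sigma T+vZ,\qquad v^2=Q+2u^\top h+h^\top\Sigma h\ge Q/2.$$
Replace $h^\top\Sigma T$ by its conditional mean given $X_A$. A second-order Taylor expansion of $\Phi$ shows that this changes each population probability in (3) and (4) by at most $\zeta^2$. We therefore obtain a fit with
$$\sigma^{-2}=\frac{(Q+u^\top h)^2}{v^2}\ge Q\Big(1-\frac{h^\top\Sigma h}{v^2}\Big)\ge(1-2\zeta^2)Q.$$
So $\widehat Q(u)\ge(1-\gamma)Q(u)$. This can replace (A9) in the conclusion of Section A.2. ∎
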